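# Frequentist coverage, order invariance and smoothing in Bayesian predictive inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Credible intervals can be computed from a martingale predictive rule alone, but their justification refers to the law that the rule itself generates. We study their coverage when the data are i.i.d. from a fixed distribution, a problem posed by Fortini and Petrone. For rules with updates of order $1/n$ that can be linearized at the true distribution, we bound the coverage in terms of a *learning operator*. When this operator is a contraction, nominal coverage at all points forces it to be a projection. For root-$n$ consistent rules with negligible linearization error, this condition is also sufficient, and is equivalent to asymptotic invariance under reversal of the sample.

We then examine two widely used smooth rules, with weights asymptotic to $c/n$. For Newton's algorithm in normal location mixtures on a compact interval, the coverage tends to zero at every point, for every true mixing distribution with infinite support. Moreover, the algorithm almost surely attains no polynomial rate in total variation. For the Gaussian copula rule with fixed bandwidth, bands of root-$n$ width have vanishing coverage for every true distribution. With a suitably shrinking bandwidth and weights $1/(n+1)$, the copula rule still defines a prior on densities, and its pointwise intervals have exact asymptotic coverage for every bounded true density.

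## 1. Introduction

In predictive modeling one specifies how the next observation is forecast, and derives inference from the forecasts. If the predictive distributions $P_n$ form a martingale, they converge to a random distribution $\tilde F$ and the observations are asymptotically exchangeable [2]. The martingale condition is much easier to meet than exchangeability. It is satisfied by fast recursions for continuous data, notably Newton's algorithm [15, 10] and the copula rule [13, 8].

Fortini and Petrone [11, Section 2.4] show that posterior uncertainty can be read from the size of the past predictive updates. Their central limit theorem gives the asymptotic credible interval

$$
I_n(t)=\Big[P_n(t)-z\sqrt{V_{n,t}/n},\;P_n(t)+z\sqrt{V_{n,t}/n}\Big],
\qquad
V_{n,t}=\frac1n\sum_{j=1}^n j^2\{P_j(t)-P_{j-1}(t)\}^2,
\tag{1.1}
$$

of level $2\Phi(z)-1$ for $\tilde F(t)$. They leave open the question of which rules make these intervals valid in the frequentist sense.

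Our first goal is to answer this question for rules that can be linearized at the true distribution. Our second goal is to find out what happens for the smooth recursions used in practice.

### 1.1 Main ideas and overview

The martingale property ties together two features of a rule: its response to a new observation, and the speed at which it corrects an old error. Both are governed by one linear operator $A$. Along an eigenfunction with eigenvalue $\lambda>0$, the statistic $V_{n,t}$ records a variance $\lambda^2$. The sampling variance is instead $\lambda^2/(2\lambda-1)$, and is infinite if $\lambda\le1/2$. The two agree only at $\lambda=1$.

In Section 2 we turn this calculation into a bound on coverage that requires no rate of convergence for $P_n$ (Theorem 2.2). We then characterize the calibrated rules with contractive $A$ (Theorem 2.4). Within that class, a rule that gives up exchangeability and is to be calibrated must recover order invariance to first order.

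Smoothing with a fixed kernel produces arbitrarily small eigenvalues. Section 3 shows that Newton's algorithm therefore has asymptotic coverage zero and no polynomial rate, for weights asymptotic to $c/n$ and under compactness, moment and completeness conditions. This happens although the model is correct and the algorithm is consistent. Section 4 proves the failure of root-$n$ bands for the copula rule, and gives a calibrated version of it.

*Earlier work.* The threshold $1/2$ and the variance $\lambda^2/(2\lambda-1)$ are classical in finite-dimensional stochastic approximation [4, 7]. That steps of order $1/n$ are slow in infinite dimensions is familiar from linear online learning [19]. Fong and Yiu [9] prove a Bernstein–von Mises theorem for parametric martingale posteriors. Frazier and Wang [12] show that coverage can be close to zero when the predictive mechanism misses relevant features of the data, and further cautionary examples are in [6]. Consistency of Newton's algorithm is proved in [18, 14], and [14] gives polynomial upper bounds for weights that decrease more slowly than $1/n$. We know of no earlier result that excludes polynomial rates, or positive coverage, at each fixed true mixture.

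Section 5 lists what remains open. The proofs are in the Supplement that follows it.

### 1.2 Setting and notation

Observations are real. We write $Q(\varphi)=\int\varphi\,dQ$ and $Q(t)=Q(\mathbb 1_t)$, where $\mathbb 1_t$ is the indicator of $(-\infty,t]$. A predictive rule is a sequence of kernels $P_n(\cdot\mid x_{1:n})$. It is a *martingale rule* if

$$
\int P_n(\cdot\mid x_{1:n-1},x)\,P_{n-1}(dx\mid x_{1:n-1})=P_{n-1}(\cdot\mid x_{1:n-1}).
$$

The posterior of $\tilde F(t)$ is the law of $\lim_jP_j(t)$ when the future observations are drawn from the rule.

Unless otherwise stated, $X_1,X_2,\dots$ are i.i.d. from a fixed $F$, and $\mathbb P$ is their law. We put $\mathcal F_n=\sigma(X_{1:n})$ and $e_n=P_n-F$, and write $\|\cdot\|_2$ for the norm of $L^2(F)$. The *coverage at $t$* is $\mathbb P(F(t)\in I_n(t))$. The total variation norm $\|\cdot\|_{TV}$ of a signed measure is its total absolute mass. The constant $C$ may change from line to line.

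## 2. Learning and coverage

### 2.1 The learning operator

Fix a Banach space $\mathcal B$ of bounded Borel functions that contains the constants and satisfies $\sup|\varphi|\le\|\varphi\|$. We assume that elements of $\mathcal B$ that agree $F$-a.e. are equal. If $F$ has full support, the bounded left-continuous functions are an example.

For a martingale rule, define the rescaled response to a new observation $x$ by

$$
A_n\varphi(x)=n\{P_n(\varphi\mid X_{1:n-1},x)-P_{n-1}(\varphi)\}.
$$

The martingale property says that $P_{n-1}(A_n\varphi)=0$. Hence $F(A_n\varphi)=-e_{n-1}(A_n\varphi)$, and

$$
e_n(\varphi)=e_{n-1}(\varphi)-\frac1n e_{n-1}(A_n\varphi)+\frac1n\xi_n(\varphi),
\qquad
\xi_n(\varphi)=A_n\varphi(X_n)-F(A_n\varphi).
\tag{2.1}
$$

Thus $A_n$ determines both the noise and the restoring force. Given a candidate limit $A$, let

$$
r_n(\varphi)=e_{n-1}(A_n\varphi-A\varphi).
$$

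**Definition 2.1.** Let $A$ be a bounded operator on $\mathcal B$ with $F(A\varphi)=0$ for all $\varphi$. A martingale rule is *regular at $F$, with learning operator $A$*, if $|A_n\varphi|\le C\|\varphi\|$ for all $n$ and all data, and the following conditions hold for every integer $L\ge2$ and every compact $\mathcal K\subset\mathcal B$. Here $m=\lfloor n/L\rfloor$, and suprema are over $m<j\le n$ and $\varphi\in\mathcal K$.

- (R1) $\sup\|A_j\varphi-A\varphi\|_2\to0$ in probability.
- (R2) $\sqrt n\,\sup|r_j(\varphi)-\bar r_{n,j}(\varphi)|\to0$ in probability, for some $\mathcal F_m$-measurable variables $\bar r_{n,j}(\varphi)$.

The remainder is *negligible* if one can take $\bar r_{n,j}=0$.

The remainder $r_n$ is a product of two errors. Condition (R2) allows it to be much larger than $n^{-1/2}$, provided it can be predicted from the first $n/L$ observations. This is what lets us treat rules that converge very slowly.

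### 2.2 A bound on the coverage

With $s^{-A}=\exp(-A\log s)$, define

$$
U(\varphi)=\|A\varphi\|_2^2,
\qquad
\Sigma(\varphi)=\int_1^\infty\|s^{-A}A\varphi\|_2^2\,ds\in[0,\infty].
$$

**Theorem 2.2.** *Let the rule be regular at $F$, and let $\varphi\in\mathcal B$ satisfy $U(\varphi)>0$. Then, for every $r>0$,*

$$
\limsup_n\mathbb P\big(\sqrt n\,|e_n(\varphi)|\le r\big)\le2\Phi\big(r/\sqrt{\Sigma(\varphi)}\big)-1.
\tag{2.2}
$$

*If $\varphi=\mathbb 1_t$, then $V_{n,t}\to U(\mathbb 1_t)$ in probability, and*

$$
\limsup_n\mathbb P\big(F(t)\in I_n(t)\big)\le2\Phi\Big(z\sqrt{U(\mathbb 1_t)/\Sigma(\mathbb 1_t)}\Big)-1.
\tag{2.3}
$$

Suppose that $A$ is self-adjoint on $L^2(F)$ and that $\varphi$ has a nonzero component along an eigenfunction with eigenvalue $\lambda\in(0,1/2]$. Then the integrand defining $\Sigma(\varphi)$ is at least a positive multiple of $s^{-2\lambda}$, so $\Sigma(\varphi)=\infty$. For compact operators this is the typical case, even without symmetry.

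**Corollary 2.3.** *Let the rule be regular at a strictly increasing $F$, and let $\mathcal B$ contain every $\mathbb 1_t$. Suppose that $A$ extends to a compact operator on $L^2(F)$ whose null space consists of the constants. Then the coverage tends to zero at all but finitely many $t$.*

*Remark.* The Gaussian approximation behind (1.1) is not responsible for this failure. Since the updates are bounded by $C/j$, the posterior variance of $\tilde F(t)$ is $O(1/n)$. Every fixed posterior quantile is therefore within $O(n^{-1/2})$ of $P_n(t)$. When $\Sigma(\mathbb 1_t)=\infty$, (2.2) gives vanishing coverage for exact equal-tailed posterior intervals too, even after inflation by any constant factor.

### 2.3 Calibration and order invariance

Many recursions have the form

$$
P_n=(1-\alpha_n)P_{n-1}+\alpha_nK_n(X_n,\cdot),
\tag{2.4}
$$

where the Markov kernel $K_n$ depends on the past and leaves $P_{n-1}$ invariant. If $n\alpha_n\to c$ and the kernels have an $F$-invariant limit $K$, the natural learning operator is $A\varphi=c\{K\varphi-F(\varphi)\}$. For $c\le1$, and in particular for the Pólya weights $1/(\alpha+n)$, it is a contraction of $L^2(F)$.

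Let $P_n^{\rm rev}=P_n(\cdot\mid X_n,\dots,X_1)$ denote the prediction from the reversed sample.

**Theorem 2.4.** *Let the rule be regular at $F$, let $\mathcal B$ contain every $\mathbb 1_t$, and suppose that $\|A\varphi\|_2\le\|\varphi\|_2$ on $\mathcal B$. Consider the following statements.*

- *(i) At every $t$ with $U(\mathbb 1_t)>0$, the lower limit of the coverage is at least $2\Phi(z)-1$.*
- *(ii) $A$ extends to an orthogonal projection of $L^2(F)$.*
- *(iii) For every $\varphi\in\mathcal B$, $\;P_n(\varphi)=F(\varphi)+n^{-1}\sum_{j\le n}A\varphi(X_j)+o_P(n^{-1/2})$.*
- *(iv) For every $t$, $\;P_n(t)-P_n^{\rm rev}(t)=o_P(n^{-1/2})$.*

*Then (i) implies (ii). If, in addition, the remainder is negligible and $e_n(\varphi)=O_P(n^{-1/2})$ for each $\varphi\in\mathcal B$, then the four statements are equivalent. In that case the coverage in (i) converges to $2\Phi(z)-1$.*

**Example 2.5** (Kernel updates). Let $A=c(K-F)\ne0$, with $K$ an $F$-invariant Markov kernel and $c\le1$. Statement (ii) forces $c=1$ and $K^2=K$. A contractive projection of $L^1(F)$ that fixes the constants is a conditional expectation [5], so $K$ must be one. The identity corresponds to Pólya sequences, and conditioning on a partition corresponds to histograms.

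Conditional expectations are also the kernels that make kernel-based urn sequences exchangeable [1, 17]. Here the same restriction arises from a frequentist requirement. $\square$

## 3. Newton's algorithm

Write $f_G(x)=\int k(x\mid\theta)\,G(d\theta)$ and $G(d\theta\mid x)=k(x\mid\theta)G(d\theta)/f_G(x)$. For weights $\alpha_n\in(0,1)$, Newton's algorithm is

$$
G_n=(1-\alpha_n)G_{n-1}+\alpha_nG_{n-1}(\cdot\mid X_n).
$$

The distributions $P_n$ with densities $f_n=f_{G_n}$ form a martingale rule [10]. We assume the following.

- (N1) The parameter space $\Theta$ is a compact interval, and $G_0$ has full support. The kernel $k$ is positive, jointly continuous and continuously differentiable in $\theta$. The map $G\mapsto f_G$ is one-to-one.
- (N2) $F$ has density $f^*=f_{G^*}$, and $F(W^4)<\infty$, where
$$
W(x)=\sup_{\theta,\theta'}\frac{k(x\mid\theta)+|\partial_\theta k(x\mid\theta)|}{k(x\mid\theta')}.
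$$
- (N3) If $\varphi$ is bounded and $\int\varphi(x)k(x\mid\theta)\,dx=0$ for all $\theta$ in the support of $G^*$, then $\varphi=0$ a.e.

**Example 3.1** (Normal location mixtures). For the normal kernel with known variance, $W(x)\le Ce^{C|x|}$. The integral in (N3) is an entire function of $\theta$. If it vanishes on an infinite compact set, it vanishes identically, and then $\varphi=0$ a.e. Hence, for $G_0$ of full support, (N1)–(N3) hold for every $G^*$ on $\Theta$ with infinite support. $\square$

**Theorem 3.2.** *Assume (N1)–(N3) and $n\alpha_n\to c\in(0,\infty)$. Then $\|P_n-F\|_{TV}\to0$ a.s., but:*

- *(i) For every $t\in\mathbb R$, $\sqrt n\,|P_n(t)-F(t)|\to\infty$ in probability, and the coverage at $t$ tends to zero.*
- *(ii) Almost surely, $\limsup_n n^{\varepsilon}\|P_n-F\|_{TV}=\infty$ for every $\varepsilon>0$.*

No choice of the constant $c$ helps. Neither does a perfect initial guess, since $G^*=G_0$ is allowed. The obstacle is the noise in the early observations, which the algorithm forgets too slowly.

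Larger weights can restore coverage, at the cost of much wider intervals.

**Proposition 3.3.** *Assume (N1)–(N3), $\mathrm{KL}(G^*\|G_0)<\infty$, and $\alpha_n\sim cn^{-\beta}$ with $c>0$ and $1/2<\beta\le2/3$. Then, at every $t$, the length of $I_n(t)$ has exact order $n^{1/2-\beta}$ in probability, and the coverage tends to one.*

## 4. The Gaussian copula rule

Let $P_0$ have a continuous positive density. The copula rule [13, 8] is

$$
P_n(y)=(1-\alpha_n)P_{n-1}(y)+\alpha_nH_{\rho_n}\big(P_{n-1}(y),P_{n-1}(X_n)\big),
\tag{4.1}
$$

where $\alpha_n,\rho_n\in(0,1)$ and

$$
H_\rho(u,v)=\Phi\Big(\frac{\Phi^{-1}(u)-\rho\,\Phi^{-1}(v)}{\sqrt{1-\rho^2}}\Big).
$$

It is a martingale rule of the form (2.4), and $h_n=\sqrt{1-\rho_n^2}$ plays the role of a bandwidth.

### 4.1 Fixed bandwidth

**Theorem 4.1.** *Let $\rho_n=\rho$ be fixed and $n\alpha_n\to c\in(0,\infty)$. Then, for every distribution $F$ on $\mathbb R$,*

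$$
\sqrt n\,\sup_y|P_n(y)-F(y)|\to\infty\quad\text{in probability}.
$$

*In particular, every band around $P_n$ of width $O_P(n^{-1/2})$ has asymptotic coverage zero.*

The weights $\alpha_n=(2-1/n)/(n+1)$ of [8] are included.

### 4.2 A calibrated version

Theorem 2.4 suggests letting the learning operator approach $\varphi\mapsto\varphi-F(\varphi)$. If the bandwidth shrinks too fast, however, the rule behaves like a Pólya sequence, whose limit is discrete. There is a range of bandwidths that gives both calibration and a limit with a density.

**Theorem 4.2.** *In (4.1), take $\alpha_n=1/(n+1)$ and $h_n=(n+1)^{-\gamma}$, with $1/2<\gamma<1$.*

- *(i) Under the law generated by the rule, $\tilde F$ is a.s. absolutely continuous.*
- *(ii) Let $F$ have a bounded density, let $0<F(t)<1$, and put $\sigma_t^2=F(t)\{1-F(t)\}$. With $\hat F_n$ the empirical distribution,*
$$
\sqrt n\,\{P_n(t)-\hat F_n(t)\}\to0,\qquad V_{n,t}\to\sigma_t^2
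$$
*in probability. The posterior law of $\sqrt n\{\tilde F(t)-P_n(t)\}$ converges weakly to $\mathcal N(0,\sigma_t^2)$ in probability, and the coverage at $t$ tends to $2\Phi(z)-1$.*

Results of this kind are known for exchangeable Pólya tree priors [3]. Theorem 4.2 obtains one for the copula recursion without changing the form of its update.

## 5. Final remarks

Asymptotic exchangeability describes a rule under its own law. Theorem 3.2 shows that it gives no guarantee of coverage under random sampling, even in a correctly specified model. For the rules of Theorem 2.4, the property that matters is that early and late observations receive the same weight.

Some cases are not settled here. Theorem 4.1 concerns bands; we have not proved pointwise failure for the copula rule, nor treated data-driven bandwidths. For Newton's algorithm we have not treated finitely supported $G^*$, or weights $n^{-\beta}$ with $2/3<\beta<1$. Finally, the bandwidth in Theorem 4.2 is much smaller than those used for density estimation, and we make no claim about the rate of the predictive density.

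---

# Supplement

## A1. Preliminary results

We say that a rule is *regular along events $E_n$* if Definition 2.1 holds with the quantities in (R1) and (R2) multiplied by the indicator of $E_n$.

**Lemma A1.1.** *Let the rule be regular along $E_n$. Fix $\varphi\in\mathcal B$ and $L\ge2$, and put $m=\lfloor n/L\rfloor$. Define*

$$
\psi_j=\prod_{i=j+1}^n\Big(I-\frac Ai\Big)\varphi,
\qquad
g_s=s^{A-I}A\varphi\quad(0<s\le1).
$$

*Then, on $E_n$,*

$$
\sqrt n\,e_n(\varphi)=Y_n+Z_n+o_P(1),
\qquad
Z_n=\frac1{\sqrt n}\sum_{j=m+1}^ng_{j/n}(X_j),
\tag{A1}
$$

*where $Y_n$ is $\mathcal F_m$-measurable. If the remainder is negligible, one can take $Y_n=\sqrt n\,e_m(\psi_m)$.*

*Proof.* Since $\psi_{j-1}=(I-A/j)\psi_j$, identity (2.1) gives

$$
e_j(\psi_j)=e_{j-1}(\psi_{j-1})+\frac1j\{\xi_j(\psi_j)-r_j(\psi_j)\}.
$$

Summing over $j$,

$$
e_n(\varphi)=e_m(\psi_m)-\sum_{j=m+1}^n\frac{r_j(\psi_j)}j+\sum_{j=m+1}^n\frac{\xi_j(\psi_j)}j.
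$$

We have $\max_{m\le j\le n}\|\psi_j-(j/n)^A\varphi\|\to0$. Hence the functions $\psi_j$, as $j$ and $n$ vary, lie in a compact subset of $\mathcal B$. The sum $\sum_{m<j\le n}1/j$ is bounded. By (R2), we may therefore replace $r_j$ with $\bar r_{n,j}$ at a cost $o_P(n^{-1/2})$ on $E_n$. The first two terms, multiplied by $\sqrt n$, then define $Y_n$.

Next, $M=\sqrt n\sum_jj^{-1}\{\xi_j(\psi_j)-A\psi_j(X_j)\}$ is a sum of martingale differences. Its predictable variation satisfies

$$
\langle M\rangle\le\frac nm\max_j\|A_j\psi_j-A\psi_j\|_2^2.
$$

Stopping before the predictable variation exceeds $\eta$ gives $\mathbb P(|M|>\delta,\langle M\rangle\le\eta)\le\eta/\delta^2$. Thus $M=o_P(1)$ on $E_n$, by (R1).

Finally, $(n/j)A\psi_j-g_{j/n}\to0$ uniformly in $j$, and these functions have $F$-mean zero. This proves (A1). $\square$

**Lemma A1.2.** *If the rule is regular along $E_n$ and $U(\varphi)>0$, then*

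$$
\limsup_n\mathbb P\big(E_n\cap\{\sqrt n|e_n(\varphi)|\le r\}\big)\le2\Phi\big(r/\sqrt{\Sigma(\varphi)}\big)-1.
$$

*Proof.* The variable $Z_n$ in (A1) is independent of $\mathcal F_m$. By the Lindeberg theorem it converges to a centered normal law with variance

$$
\Sigma_L=\int_{1/L}^1\|g_s\|_2^2\,ds=\int_1^L\|s^{-A}A\varphi\|_2^2\,ds>0.
$$

The distribution functions converge uniformly. So, for $r'>r$,

$$
\sup_y\mathbb P(|y+Z_n|\le r')\to2\Phi(r'/\sqrt{\Sigma_L})-1.
$$

Conditioning on $\mathcal F_m$ gives the same asymptotic upper bound for $\mathbb P(|Y_n+Z_n|\le r')$. Now use (A1), and let $r'\downarrow r$ and $L\to\infty$. $\square$

## A2. Proofs for Section 2

**Proof of Theorem 2.2.** Inequality (2.2) is Lemma A1.2 with $E_n$ the sure event.

We have $V_{n,t}=n^{-1}\sum_{j\le n}\{A_j\mathbb 1_t(X_j)\}^2$. The summands are bounded, and by (R1) their conditional means converge to $U(\mathbb 1_t)$ in $L^1$. The centered summands are orthogonal, so $V_{n,t}\to U(\mathbb 1_t)$ in probability. Together with (2.2), this gives (2.3). $\square$

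**Proof of Corollary 2.3.** The Riesz decomposition gives $L^2(F)=H_1\oplus H_0$, where both subspaces are closed and invariant. Here $H_1$ is finite-dimensional and corresponds to the eigenvalues of modulus greater than $1/4$. The spectral radius on $H_0$ is at most $1/4$, so $s^A$ has norm at most $Cs^{1/3}$ on $H_0$ for $s\ge1$.

If $A\varphi$ has a nonzero component in $H_0$, it follows that $\|s^{-A}A\varphi\|_2$ is at least a positive multiple of $s^{-1/3}$. Then $\Sigma(\varphi)=\infty$. Otherwise $\varphi$ lies in the span of $H_1$ and the constants. The functions $\mathbb 1_t$ are linearly independent, so only finitely many of them lie in this span. Apply (2.3) to the others. $\square$

**Proof of Theorem 2.4.** The span of the $\mathbb 1_t$ is dense in $L^2(F)$, so $A$ extends to a contraction of $L^2(F)$.

*(i) implies (ii).* Let $\psi=A\mathbb 1_t\ne0$ and $w(s)=\|s^{-A}\psi\|_2^2$. Then

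$$
w'(s)=-\frac2s\langle As^{-A}\psi,s^{-A}\psi\rangle\ge-\frac2sw(s).
$$

Hence $w(s)\ge w(1)s^{-2}$ and $\Sigma(\mathbb 1_t)\ge U(\mathbb 1_t)$. By (2.3), statement (i) forces equality, so $w(s)=w(1)s^{-2}$ for all $s\ge1$.

Differentiating at $s=1$ gives $\langle A\psi,\psi\rangle=\|\psi\|_2^2$. Since $A$ is a contraction, $A\psi=\psi$. Thus $A^2\mathbb 1_t=A\mathbb 1_t$, which also holds when $A\mathbb 1_t=0$. By density $A^2=A$, and an idempotent contraction of a Hilbert space is an orthogonal projection.

From now on, assume the additional conditions.

*(ii) implies (iii).* Write $\varphi=\psi+\chi$ with $\psi=A\varphi$, so that $A\psi=\psi$ and $A\chi=0$. Lemma A1.1, applied to $\psi$, gives

$$
\sqrt n\,e_n(\psi)-\frac1{\sqrt n}\sum_{j\le n}\psi(X_j)
=\sqrt{\frac mn}\Big\{\sqrt m\,e_m(\psi)-\frac1{\sqrt m}\sum_{j\le m}\psi(X_j)\Big\}+o_P(1).
$$

The expression in braces is a tight sequence in $m$. Since $L$ is arbitrary, the left side is $o_P(1)$.

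The same lemma, applied to $\chi$ with $n=Lm$, gives

$$
\sqrt m\,e_m(\chi)=L^{-1/2}\sqrt n\,e_n(\chi)+o_P(1).
$$

Again $L$ is arbitrary, so $e_m(\chi)=o_P(m^{-1/2})$. This proves (iii).

*(iii) implies (i) and (iv).* The central limit theorem and $V_{n,t}\to U(\mathbb 1_t)$ give exact asymptotic coverage. The reversed sample is also i.i.d. from $F$, and the leading term in (iii) is symmetric. This gives (iv).

*(iv) implies (ii).* Apply (A1), with $\varphi=\mathbb 1_t$, to both orderings. Up to $o_P(1)$, the difference $\sqrt n\{P_n(t)-P_n^{\rm rev}(t)\}$ is a function of the first $m$ and last $m$ observations, plus

$$
\frac1{\sqrt n}\sum_{m<j\le n-m}(g_{j/n}-g_{1-j/n})(X_j).
$$

This sum is independent of those observations. It is asymptotically normal with variance $\int_{1/L}^{1-1/L}\|g_s-g_{1-s}\|_2^2\,ds$, and (iv) forces this variance to vanish. So $g_s=g_{1-s}$ on $(0,1)$.

The derivative of $g_s$ at $s=1/2$ is therefore zero. Since $s^{A-I}$ is invertible, $(A-I)A\mathbb 1_t=0$. We conclude as in the first part. $\square$

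## A3. Proofs for Section 3

Throughout, we use $k(x\mid\theta)/f_G(x)\le W(x)$ and $f_G\le Wf^*$. Put

$$
q_n(\theta)=\frac{k(X_n\mid\theta)}{f_{n-1}(X_n)},
\qquad
\bar q_n(\theta)=E\{q_n(\theta)\mid\mathcal F_{n-1}\},
$$

$$
K_G\varphi(x)=\int\Big\{\int\varphi(y)k(y\mid\theta)\,dy\Big\}G(d\theta\mid x).
$$

The first lemma follows the arguments of [18, 14].

**Lemma A3.1.** *Assume (N1), (N2), $\sum\alpha_n=\infty$ and $\sum\alpha_n^2<\infty$. Let $\kappa_n=\mathrm{KL}(f^*\|f_n)$. Then $\kappa_n\to0$ and $G_n\to G^*$ weakly, a.s. Moreover,*

$$
E(\kappa_n\mid\mathcal F_{n-1})\le\kappa_{n-1}+C\alpha_n^2,
\tag{A2}
$$

*and $\sum_n\alpha_nE\kappa_{n-1}<\infty$ if $\mathrm{KL}(G^*\|G_0)<\infty$.*

*Proof.* Since $\sup\alpha_n<1$, we have $|\log(1+y)-y|\le Cy^2$ for $y\ge-\sup\alpha_n$. Apply this to $f_n/f_{n-1}-1$, whose absolute value is at most $\alpha_nW(X_n)$. We get

$$
E(\kappa_n\mid\mathcal F_{n-1})\le\kappa_{n-1}-\alpha_n\{G_{n-1}(\bar q_n^2)-1\}+C\alpha_n^2.
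$$

As $G_{n-1}(\bar q_n)=1$, this proves (A2). Hence $\kappa_n$, which is bounded by $F(\log W)$, converges a.s. and in $L^1$ to some $\kappa_\infty$.

Let $G$ have a bounded density with respect to $G_0$, or more generally finite divergence from it, and put $J_n=\mathrm{KL}(G\|G_n)$. The same expansion and $x-1\ge\log x$ give

$$
\begin{aligned}
E(J_n\mid\mathcal F_{n-1})
&\le J_{n-1}-\alpha_n\{F(f_G/f_{n-1})-1\}+C\alpha_n^2\\
&\le J_{n-1}-\alpha_n\{\kappa_{n-1}-\mathrm{KL}(f^*\|f_G)\}+C\alpha_n^2.
\end{aligned}
$$

Summing shows that $E\kappa_\infty\le\mathrm{KL}(f^*\|f_G)$. Such $G$ approximate $G^*$ weakly, because $G_0$ has full support. By dominated convergence $\kappa_\infty=0$ a.s., and compactness and identifiability give $G_n\to G^*$. The last assertion follows by taking $G=G^*$. $\square$

Define $S:L^2(G^*)\to L^2(F)$ by $S\psi(x)=\int\psi(\theta)\,G^*(d\theta\mid x)$. It is a contraction. It is also Hilbert–Schmidt, since its kernel $k/f^*$ is bounded by $W$. Its adjoint is $S^*\varphi(\theta)=\int\varphi(x)k(x\mid\theta)\,dx$.

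Thus $K_{G^*}=SS^*$ and $B=S^*S$ are compact nonnegative contractions with the same positive eigenvalues. By (N2) and dominated convergence, the corresponding eigenfunctions are bounded and continuous.

**Lemma A3.2.** *Under (N1)–(N3), each $\mathbb 1_t$ has nonzero components along eigenfunctions of $K_{G^*}$ with arbitrarily small positive eigenvalues.*

*Proof.* Otherwise $\mathbb 1_t=\varphi_1+\varphi_0$, where $\varphi_1$ is a finite sum of bounded continuous eigenfunctions and $K_{G^*}\varphi_0=0$. Then $\varphi_0$ is bounded, and the continuous function $S^*\varphi_0$ vanishes on the support of $G^*$. By (N3), $\varphi_0=0$ a.e. But $\mathbb 1_t$ is not a.e. equal to a continuous function. $\square$

**Proof of Theorem 3.2(i).** Consistency follows from Lemma A3.1 and Pinsker's inequality.

Let $\mathcal B$ be the bounded left-continuous functions with the supremum norm, and put $A\varphi=c\{K_{G^*}\varphi-F(\varphi)\}$. By Lemma A3.2, $U(\mathbb 1_t)>0$ and $\Sigma(\mathbb 1_t)=\infty$ for every $t$. By Theorem 2.2, it suffices to prove regularity.

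Here $A_n\varphi=n\alpha_n\{K_{G_{n-1}}\varphi-P_{n-1}(\varphi)\}$, which is bounded by $C\|\varphi\|$. If $G\to G^*$ weakly, then $K_G\varphi\to K_{G^*}\varphi$ pointwise and boundedly. This gives (R1) for each $\varphi$, and hence uniformly on compact sets. We prove (R2) in two steps.

*Step 1: a predictable approximation.* Let $b(G)=\int G(\cdot\mid x)F(dx)-G$. Define $\mathcal F_m$-measurable probability measures by

$$
\bar G_m=G_m,\qquad\bar G_j=\bar G_{j-1}+\alpha_jb(\bar G_{j-1}).
$$

The bound

$$
\|G(\cdot\mid x)-G'(\cdot\mid x)\|_{TV}\le2W(x)\|G-G'\|_{TV}
\tag{A3}
$$

shows that $b$ is Lipschitz. We have

$$
G_j-\bar G_j=\sum_{i=m+1}^j\alpha_i\{b(G_{i-1})-b(\bar G_{i-1})\}+M_j.
$$

The signed measure $M_j$ has $G_m$-density $\sum_{i=m+1}^j\alpha_iv_{i-1}(q_i-\bar q_i)$, where $v_i=dG_i/dG_m$.

Since $v_i\le v_{i-1}\{1+\alpha_iW(X_i)\}$ and $\sum_{m<i\le n}\alpha_i$ is bounded, $E\{v_i(\theta)^2\mid\mathcal F_m\}$ is bounded uniformly in $\theta$ and $i\le n$. Apply Doob's inequality for each $\theta$, and integrate with respect to $G_m$. This gives $E\max_j\|M_j\|_{TV}=O(n^{-1/2})$. By Gronwall's inequality,

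$$
\max_{m\le j\le n}\|G_j-\bar G_j\|_{TV}=O_P(n^{-1/2}).
\tag{A4}
$$

In particular, $\bar G_j\to G^*$ weakly in probability, uniformly over this range of $j$.

*Step 2: the remainder.* We have $r_j(\varphi)=\Psi_{j\alpha_j}(G_{j-1})$, where

$$
\Psi_a(G)=\int(f_G-f^*)(aK_G\varphi-cK_{G^*}\varphi)\,dx.
$$

By (A3) and $|f_G-f_{G'}|\le Wf^*\|G-G'\|_{TV}$,

$$
|\Psi_a(G)-\Psi_a(G')|\le\|G-G'\|_{TV}\Big\{F\big(W|aK_G\varphi-cK_{G^*}\varphi|\big)+2a\|\varphi\|\int W|f_{G'}-f^*|\,dx\Big\}.
$$

As $a\to c$ and $G,G'\to G^*$ weakly, the factor in braces tends to zero by dominated convergence, uniformly for $\varphi$ in a compact set. By (A4), condition (R2) holds with $\bar r_{n,j}(\varphi)=\Psi_{j\alpha_j}(\bar G_{j-1})$. $\square$

**Proof of Theorem 3.2(ii).** Suppose that, for some $\varepsilon>0$, the event $\{\|P_n-F\|_{TV}=O(n^{-\varepsilon})\}$ has positive probability. We show that the effect of changing one observation then decays too slowly. The idea is related to nonconvergence at unstable points in stochastic approximation [16].

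*Step 1: the mixing distribution converges at a polynomial rate.* Uniformly in $\theta$,

$$
\log\frac{dG_n}{dG_0}=\sum_{j\le n}\Big\{\alpha_j(\bar q_j-1)+\alpha_j(q_j-\bar q_j)+O\big(\alpha_j^2W(X_j)^2\big)\Big\}.
$$

We bound the tails of the three series.

- By Cauchy–Schwarz, $\sup_\theta|\bar q_j-1|\le\int W|f^*-f_{j-1}|\,dx\le C\|P_{j-1}-F\|_{TV}^{1/2}$. On the assumed event, the first series has tail $O(n^{-\varepsilon/2})$.
- The martingale $\sum_jj^{1/4}\alpha_j(q_j-\bar q_j)$ is $L^2$-bounded in the Sobolev space $H^1(\Theta)$. So it converges a.s., uniformly in $\theta$. By summation by parts, the second series has tail $O(n^{-1/4})$.
- Since $\sum_jj^{1/4}\alpha_j^2W(X_j)^2<\infty$ a.s., the third series has tail $O(n^{-1/4})$.

On the assumed event, the log-densities thus converge uniformly at a polynomial rate. By Lemma A3.1 the limit measure is $G^*$, which is therefore equivalent to $G_0$. Put $u_n=dG_n/dG^*$. For some $\delta\in(0,1/4)$ and some $N_0$, the event

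$$
\mathcal E=\{\|u_n-1\|_\infty\le n^{-\delta}\text{ for all }n\ge N_0\}
$$

has positive probability.

*Step 2: changing one observation.* Until the end of this proof, unmarked norms and inner products are those of $L^2(G^*)$. By Lemma A3.2, $B$ has a unit eigenfunction $\psi$ whose eigenvalue satisfies $0<\lambda<1$ and $c\lambda<\delta/2$. Since $B1=1$, the function $\psi$ is orthogonal to the constants. Hence $S\psi(X_1)$ has variance $\lambda$.

For large $N$, replace $X_N$ by an independent copy $X_N'$ and keep all the other observations. Denote the resulting objects by primes, and put $d_n=u_n-u_n'$. Then

$$
\langle\psi,d_N\rangle=\alpha_N\Big\{\int\psi\,dG_{N-1}(\cdot\mid X_N)-\int\psi\,dG_{N-1}(\cdot\mid X_N')\Big\}.
$$

Given $\mathcal F_{N-1}$, the law of the expression in braces converges a.s. to that of $S\psi(X_1)-S\psi(X_2)$, which is nondegenerate. By Lévy's zero–one law, $\mathcal E$ and $\mathcal E'$ differ from a common $\mathcal F_{N-1}$-measurable event by sets of probability $o(1)$. Hence, for some $\eta>0$,

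$$
\liminf_N\mathbb P\big(\mathcal E\cap\mathcal E'\cap\{|\langle\psi,d_N\rangle|>\eta\alpha_N\}\big)>0.
\tag{A5}
$$

*Step 3: propagation of the change.* Let $\tau$ be the first $n\ge N-1$ at which $u_n$ or $u_n'$ violates the bound defining $\mathcal E$. Enlarge the filtration by $X_N'$ at time $N$. For $n>N$, writing $k=k(X_n\mid\cdot)$ and evaluating the mixture densities at $X_n$,

$$
d_n=d_{n-1}+\alpha_n\Big\{d_{n-1}\Big(\frac k{f_{n-1}}-1\Big)-u_{n-1}'\frac{k\,f^*\,Sd_{n-1}(X_n)}{f_{n-1}f_{n-1}'}\Big\}.
$$

On $\{\tau\ge n\}$, the functions $u'_{n-1}$, $f_{n-1}/f^*$ and $f'_{n-1}/f^*$ are uniformly $1+O(n^{-\delta})$. Separating the conditional mean gives

$$
d_n=(I-\alpha_nB)d_{n-1}+\alpha_n(b_n+\zeta_n).
\tag{A6}
$$

Here $b_n$ is predictable, with $|b_n|\le Cn^{-\delta}(|d_{n-1}|+B|d_{n-1}|)$, so that $\|b_n\|\le Cn^{-\delta}\|d_{n-1}\|$. The term $\zeta_n$ is a martingale difference. The conditional mean of $\|\zeta_n\|^2$ is at most $C\,F(W^4)\|d_{n-1}\|^2$.

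Since $I-\alpha_nB$ is a contraction, each step multiplies $E(\|d_n\|^2;\tau\ge n)$ by at most $1+Cn^{-1-\delta}$. Also $E(\|d_N\|^2;\tau\ge N)\le C\alpha_N^2$. Therefore

$$
\sup_{n\ge N}E(\|d_n\|^2;\tau\ge n)\le C\alpha_N^2.
$$

Let $\pi_n=\prod_{j=N+1}^n(1-\alpha_j\lambda)$. For large $N$ we have $\pi_n^{-1}\le C(n/N)^{\delta/2}$. By (A6), for $N\le n\le\tau$,

$$
R_n:=\pi_n^{-1}\langle\psi,d_n\rangle-\langle\psi,d_N\rangle=\sum_{j=N+1}^n\alpha_j\pi_j^{-1}\langle\psi,b_j+\zeta_j\rangle.
$$

Doob's inequality gives

$$
E\sup_{N\le n\le\tau}|R_n|
\le C\alpha_N\Big\{\sum_{j>N}j^{-1-\delta}(j/N)^{\delta/2}+\Big(\sum_{j>N}j^{-2}(j/N)^{\delta}\Big)^{1/2}\Big\}
\le C\alpha_NN^{-\delta}.
$$

Combine this with (A5). For some fixed large $N$, with positive probability, $\tau=\infty$ and

$$
|\langle\psi,d_n\rangle|\ge\tfrac12\eta\alpha_N\pi_n\qquad\text{for all }n\ge N.
$$

The right side is at least a positive multiple of $n^{-\delta/2}$. But $\tau=\infty$ implies $\|d_n\|\le2n^{-\delta}$, a contradiction. $\square$

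**Proof of Proposition 3.3.** Fix $\eta\in(0,1/2)$. By (A2),

$$
E\kappa_n\le\min_{(1-\eta)n\le j\le n}E\kappa_j+C\eta\,n^{1-2\beta}.
$$

Since $\sum\alpha_jE\kappa_{j-1}<\infty$, the minimum is $o(n^{\beta-1})$. Now $\beta-1\le1-2\beta$ and $\eta$ is arbitrary, so $E\kappa_n=o(n^{1-2\beta})$. By Pinsker's inequality, $P_n(t)-F(t)=o_P(n^{1/2-\beta})$.

On the other hand,

$$
\frac{V_{n,t}}n=\frac1{n^2}\sum_{j\le n}j^2\alpha_j^2\{K_{G_{j-1}}\mathbb 1_t(X_j)-P_{j-1}(t)\}^2.
$$

The squared factors are bounded. Their conditional means converge to $\operatorname{Var}_F(K_{G^*}\mathbb 1_t)$, which is positive by Lemma A3.2. As in the proof of Theorem 2.2, $n^{2\beta-1}V_{n,t}/n$ converges in probability to a positive constant. Both claims follow. $\square$

## A4. Proofs for Section 4

**Proof of Theorem 4.1.** Each $P_n$ is continuous, so the result is immediate if $F$ has an atom. Assume that $F$ is continuous. Write $H=H_\rho$ and $D_n(y)=P_n(y)-F(y)$. Fix $r>0$ and let

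$$
E_n=\{\sqrt n\,\|D_n\|_\infty\le r\}.
$$

We show that $\mathbb P(E_n)\to0$.

*Step 1: a small error was already small earlier.* Choose measurably a point $y$ maximizing $|D_{j-1}|$, and apply (2.1) to $\mathbb 1_y$. The function $x\mapsto H(P_{j-1}(y),P_{j-1}(x))$ is monotone with values in $[0,1]$. Integration by parts therefore bounds the drift by $\alpha_j\|D_{j-1}\|_\infty$. Multiplying by the sign of $D_{j-1}(y)$, we obtain

$$
\|D_j\|_\infty\ge(1-\alpha_j)\|D_{j-1}\|_\infty+\zeta_j,
$$

where the $\zeta_j$ are real martingale differences with $|\zeta_j|\le\alpha_j$. Iterating and using Doob's inequality gives, for $m=\lfloor n/L\rfloor$,

$$
\max_{m\le j\le n}\|D_j\|_\infty\le C_L\|D_n\|_\infty+O_P(n^{-1/2}).
\tag{A7}
$$

*Step 2: linearization.* Let $\mathcal B$ consist of the functions $\varphi=\chi\circ F$, with $\chi$ absolutely continuous on $[0,1]$. Its norm is $\sup|\chi|+\operatorname{var}(\chi)$, where $\operatorname{var}$ denotes total variation. Put

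$$
\psi(v)=\chi(1)-\int_0^1H(u,v)\,d\chi(u),
\qquad
\psi^{(j)}(v)=\chi(1)-\int_0^1H\big(P_{j-1}(F^{-1}(u)),v\big)\,d\chi(u).
$$

Then $A_j\varphi=j\alpha_j\{\psi^{(j)}\circ P_{j-1}-P_{j-1}(\varphi)\}$. Define $A\varphi=c\{\psi\circ F-F(\varphi)\}$.

The function $H(u,\cdot)$ is the survival function of $\Phi\big((\Phi^{-1}(u)+\sqrt{1-\rho^2}\,Z)/\rho\big)$, with $Z$ standard normal. So it is absolutely continuous, has variation one, and depends continuously on $u\in(0,1)$ in variation. In particular $A$ is bounded on $\mathcal B$.

Since $|P_{j-1}(F^{-1}(u))-u|\le\|D_{j-1}\|_\infty$, dominated convergence gives

$$
\sup|\psi^{(j)}-\psi|+\operatorname{var}(\psi^{(j)}-\psi)\to0
\quad\text{as }\|D_{j-1}\|_\infty\to0.
\tag{A8}
$$

We also claim that, for continuous distribution functions $P$ and $D=P-F$,

$$
\int(\psi\circ P-\psi\circ F)\,dD=o(\|D\|_\infty)
\quad\text{as }\|D\|_\infty\to0.
\tag{A9}
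$$

If $\psi\in C^2[0,1]$, Taylor's formula and integration by parts show that the integral equals

$$
-\tfrac12\int D^2\,d(\psi'\circ F)+O(\|D\|_\infty^2)=O(\|D\|_\infty^2).
$$

In general the integral is bounded by $2\operatorname{var}(\psi)\|D\|_\infty$. Since $C^2[0,1]$ is dense in variation among the absolutely continuous functions, (A9) follows.

By (A8) and (A9), as $j\to\infty$ and $\|D_{j-1}\|_\infty\to0$,

$$
\sup|A_j\varphi-A\varphi|\to0,
\qquad
r_j(\varphi)=o(\|D_{j-1}\|_\infty).
$$

These estimates are uniform on compact subsets of $\mathcal B$, because $|A_j\varphi|\le C\|\varphi\|$ and $|r_j(\varphi)|\le C\|\varphi\|\,\|D_{j-1}\|_\infty$. By (A7), the rule is regular along $E_n$.

*Step 3: conclusion.* By Mehler's formula, $A$ is self-adjoint on $L^2(F)$. Its nonconstant eigenfunctions are the Hermite polynomials in $\Phi^{-1}\circ F$, with eigenvalues $c\rho^k$, $k\ge1$.

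Take $\chi(u)=u$. Since $\Phi$ is not a polynomial, $\varphi=F$ has infinitely many nonzero Hermite coefficients, so $\Sigma(\varphi)=\infty$. Moreover $|e_n(\varphi)|\le\|D_n\|_\infty$. Lemma A1.2 now gives $\mathbb P(E_n)\to0$. $\square$

**Proof of Theorem 4.2(i).** Under the law of the rule, the variables $P_{n-1}(X_n)$ are i.i.d. uniform. The predictive densities satisfy

$$
p_n(y)=p_{n-1}(y)\big\{1-\alpha_n+\alpha_nc_{\rho_n}(P_{n-1}(y),P_{n-1}(X_n))\big\},
$$

where $c_\rho=\partial_uH_\rho$ is the Gaussian copula density. A Gaussian integral gives

$$
\iint c_\rho^{3/2}\,du\,dv=(1-\rho^2)^{-1/4}(1-\rho^2/4)^{-1/2}.
$$

Use the martingale property and the bound $x\log x-x+1\le C|x-1|^{3/2}$. We obtain

$$
E\,\mathrm{KL}(P_n\|P_0)-E\,\mathrm{KL}(P_{n-1}\|P_0)=E\,\mathrm{KL}(P_n\|P_{n-1})\le C\alpha_n^{3/2}h_n^{-1/2}.
$$

The right side is summable because $\gamma<1$. Hence $p_n/p_0$ is a uniformly integrable martingale under the product of the law of the rule and $P_0$. It converges in $L^1$, and its limit is a.s. a $P_0$-density of $\tilde F$. $\square$

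**Proof of Theorem 4.2(ii).** Write the rule in the form (2.4), so that

$$
(n+1)P_n=P_0+\sum_{j\le n}K_j(X_j,\cdot).
\tag{A10}
$$

Fix $\gamma'\in(1/2,\gamma)$ and let $\delta=n^{-\gamma'}$. For large $n$, choose $a<t<b$ such that $(a,t]$ and $(t,b]$ both have $F$-probability $\delta$. The points $a,b$ stay in a bounded set, and the two intervals have length at least $\delta/C$. Hence each has $P_0$-probability at least $\delta/C$.

*Step 1: both intervals acquire predictive mass of order $\delta$.* Let $J$ be either interval, and let $n/2<j\le n$. Since $P_{j-1}\ge P_0/j$, the score $y_x=\Phi^{-1}(P_{j-1}(x))$ is $O(\sqrt{\log n})$ for $x\in[a,b]$. As $1-\rho_j\le h_j^2$, we have for large $n$

$$
(1-\rho_j)|y_x|/h_j\le1,\qquad x\in[a,b].
\tag{A11}
$$

If $X_j\in J$, then $K_j(X_j,J)$ is the standard normal probability of an interval of length at least $P_{j-1}(J)/h_j$. By (A11), that interval meets $[-1,1]$.

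The sequence $w_j=(j+1)P_j(J)$ is nondecreasing. Since $jh_j\le n^{1-\gamma}$, there is a constant $c_1>0$ such that

$$
w_j\ge w_{j-1}+c_1\min\{1,\;n^{\gamma-1}w_{j-1}\}\qquad\text{whenever }X_j\in J.
$$

Starting from a value of at least $\delta/C$, the sequence thus exceeds $n^{1-\gamma}$ after $O(n^{1-\gamma}\log n)=o(n\delta)$ visits to $J$. Each later visit adds at least $c_1$.

Except with probability $e^{-n\delta/C}$, there are at least $n\delta/4$ visits with $n/2<j<n$. So, outside an event of probability $o(\delta)$, both intervals satisfy $P_{n-1}(J)\ge c_2\delta$, for a constant $c_2>0$.

*Step 2: comparison with the empirical distribution.* Suppose that both bounds hold and that $X_n\notin(a,b]$. Take $j=n$ in the definition of the scores. Then $|y_t-y_{X_n}|\ge c_2\delta$. By (A11), the quantity $(y_t-\rho_ny_{X_n})/h_n$ has the sign of $t-X_n$ and absolute value at least $n^{\gamma-\gamma'}/C$. Since $\mathbb P(a<X_n\le b)=2\delta$, we conclude that

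$$
E\big|K_n(X_n,(-\infty,t])-\mathbb 1_t(X_n)\big|=O(n^{-\gamma'}).
\tag{A12}
$$

By (A10), $E|P_n(t)-\hat F_n(t)|=O(n^{-\gamma'})=o(n^{-1/2})$. Furthermore,

$$
(n+1)\{P_n(t)-P_{n-1}(t)\}=K_n(X_n,(-\infty,t])-P_{n-1}(t).
$$

By (A12), this bounded variable differs from $\mathbb 1_t(X_n)-F(t)$ by $o(1)$ in $L^1$. Thus $V_{n,t}\to\sigma_t^2$, and the coverage statement follows from the central limit theorem.

*Step 3: the posterior.* Given the data, draw the future observations from the rule. For $j>n$, the martingale increment $P_j(t)-P_{j-1}(t)$ is bounded by $1/(j+1)$. Its conditional variance is

$$
(j+1)^{-2}\Big\{\int_0^1H_{\rho_j}(u,v)^2\,dv-u^2\Big\},\qquad u=P_{j-1}(t).
$$

The integral is the probability that two standard normal variables with correlation $\rho_j^2$ both lie below $\Phi^{-1}(u)$. It tends to $u$, uniformly in $u$.

By Doob's inequality, $\sup_{j\ge n}|P_j(t)-P_n(t)|\to0$ in conditional probability. Since $P_n(t)\to F(t)$, the sum of the conditional variances, multiplied by $n$, tends to $\sigma_t^2$. The martingale central limit theorem completes the proof. $\square$

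## References

[1] Berti, P., Dreassi, E., Leisen, F., Pratelli, L. and Rigo, P. (2023). Kernel based Dirichlet sequences. *Bernoulli* **29**.

[2] Berti, P., Pratelli, L. and Rigo, P. (2004). Limit theorems for a class of identically distributed random variables. *Ann. Probab.* **32**.

[3] Castillo, I. (2017). Pólya tree posterior distributions on densities. *Ann. Inst. H. Poincaré Probab. Statist.* **53**.

[4] Chung, K. L. (1954). On a stochastic approximation method. *Ann. Math. Statist.* **25**.

[5] Douglas, R. G. (1965). Contractive projections on an $L_1$ space. *Pacific J. Math.* **15**.

[6] Dreassi, E., Leisen, F., Pratelli, L. and Rigo, P. (2026). Some cautionary tales about Bayesian predictive inference. arXiv:2607.19206.

[7] Fabian, V. (1968). On asymptotic normality in stochastic approximation. *Ann. Math. Statist.* **39**.

[8] Fong, E., Holmes, C. and Walker, S. G. (2023). Martingale posterior distributions. *J. R. Stat. Soc. B* **85**.

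[9] Fong, E. and Yiu, A. (2024). Asymptotics for parametric martingale posteriors. Preprint.

[10] Fortini, S. and Petrone, S. (2020). Quasi-Bayes properties of a procedure for sequential learning in mixture models. *J. R. Stat. Soc. B* **82**.

[11] Fortini, S. and Petrone, S. (2024). Exchangeability, prediction and predictive modeling in Bayesian statistics. arXiv:2402.10126.

[12] Frazier, D. T. and Wang, H. (2026). Concentration and calibration in predictive Bayesian inference. arXiv:2605.00455.

[13] Hahn, P. R., Martin, R. and Walker, S. G. (2018). On recursive Bayesian predictive distributions. *J. Amer. Statist. Assoc.* **113**.

[14] Martin, R. and Tokdar, S. T. (2009). Asymptotic properties of predictive recursion: robustness and rate of convergence. *Electron. J. Stat.* **3**.

[15] Newton, M. A. and Zhang, Y. (1999). A recursive algorithm for nonparametric analysis with missing data. *Biometrika* **86**.

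[16] Pemantle, R. (1990). Nonconvergence to unstable points in urn models and stochastic approximations. *Ann. Probab.* **18**.

[17] Sariev, H. and Savov, M. (2024). Characterization of exchangeable measure-valued Pólya urn sequences. *Electron. J. Probab.* **29**.

[18] Tokdar, S. T., Martin, R. and Ghosh, J. K. (2009). Consistency of a recursive estimate of mixing distributions. *Ann. Statist.* **37**.

[19] Ying, Y. and Pontil, M. (2008). Online gradient descent learning algorithms. *Found. Comput. Math.* **8**.
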